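\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\T}{\mathrm{T}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\textbf{A short proof of the asymptotic properties of robust mean imputation in longitudinal clinical trials}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout and heavy-tailed outcomes often occur in the same clinical trial. For this setting, \citet{liu} estimate the average treatment effect by sequential robust regression, mean imputation and a robust final analysis. Their main result is that the estimator is consistent and asymptotically normal even under a misspecified model for the baseline covariates. We give a shorter proof. One application of Jensen's inequality replaces the case analyses for the Huber, absolute and $\varepsilon$-insensitive losses. One telescoping identity replaces both inductions over the dropout time, and one elementary lemma linearizes every stage of the estimator. The printed result needs two repairs, as we show by counterexamples: a hypothesis used in the original proof must be stated, and the general variance formula must be corrected. We prove the repaired result for all three losses and for linear and nonlinear working models.

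\medskip
\noindent\textbf{keywords:} Convex loss; jump-to-reference; longitudinal clinical trial; mean imputation; robust regression.
\end{abstract}

\section{Introduction}

\subsection{Dropout and non-normal outcomes}

Participants in a longitudinal trial often leave before the final visit, and the recorded outcomes may be far from normal. Control-based imputation \citep{carpenter} handles the first problem by predicting the missing outcomes from the control group. \citet{liu} address both problems. Under their jump-to-reference (J2R) model, they fit a weighted robust regression at each visit, impute the fitted means, and estimate the average treatment effect (ATE) by a further robust regression. Their main result has two parts, consistency (Theorem~1) and asymptotic normality (Theorem~2).

\subsection{The existing proof}

The only proof known to us is the one in the supplement of \citet{liu}. For consistency it follows \citet{xiao}, who center the treatment indicator as in the loss-based A-learning of \citet{lu}. The three losses are treated separately, with nine cases in all. Four lemmas deal with the imputation step. Two of them are inductions over the dropout time, which first express the imputation coefficients as matrix products and then linearize those products. The last step is a pointwise Taylor expansion of the score, which is unavailable when the score has jumps, as it does for two of the three losses.

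\subsection{Our contribution: a short proof}

We rely on two observations. First, an error in the treatment coefficient adds conditionally centered noise to the residual, and such noise cannot reduce an expected convex loss. This condenses the case-by-case bounds of the earlier proof into one inequality. Second, the imputed endpoint is a telescoping sum of one-step prediction errors. This is the familiar innovation form of a sequential regression model; see \citet{tang} for such models in control-based imputation. It gives both the identification of the ATE and the effect of estimating the imputation model.

The remaining tools are classical in conception. We use the convexity argument of \citet{hjort}, stacked estimating equations \citep{newey}, and a variant of Lemma~3 of \citet{huber}. We prove the versions that we need, so the only limit theorems taken from the literature are laws of large numbers and the central limit theorem.

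Section~\ref{sec:ex} explains the two repairs to the printed result. Section~\ref{sec:setup} defines the estimator, Section~\ref{sec:arg} derives the two observations, Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:end} concludes. The supplementary material completes the proofs and compares our conditions with the original ones.

\section{Two motivating examples}\label{sec:ex}

Take one visit, no dropout and the Huber loss. Let the covariate $W\sim\text{Bernoulli}(1/3)$, the treatment $A\sim\text{Bernoulli}(1/2)$ and the error $\varepsilon\sim\mathcal N(0,1)$ be independent. The treatment term of the working model is $\theta AW$, so the ATE estimator is $\hat\tau=\hat\theta\bar W$.

\begin{example}[A hypothesis is missing]\label{ex:one}
Let $Y=W+\varepsilon$, so that the ATE is zero, and fit
\[
\theta AW+\eta=(A-1/2)\theta W+m,\qquad m=\theta W/2+\eta .
\]
Conditions C1--C8 of \citet{liu} hold. In particular, the treatment term is correct with $\theta_0=0$, and the best-fitting $m$ is uniquely $m=W$. The fit estimates one location in the cell $AW=1$ and another in the cell $AW=0$. The first tends to $1$. The second tends to the Huber location $\eta^*$ of a mixture of $\mathcal N(0,1)$ and $\mathcal N(1,1)$. The mean score of this mixture is positive at $0$ and negative at $1$, so $0<\eta^*<1$. Hence $\hat\tau\xrightarrow{\pr}(1-\eta^*)/3>0$.
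\end{example}

The original proof treats $\theta$ and $m$ as separate parameters. That is legitimate for the two standard working models in that paper, but here $m=W$ is incompatible with $\theta=\theta_0$. We assume only that the best $m$ is compatible with $\theta_0$.

\begin{example}[A variance term is missing]\label{ex:two}
Let $Y=cAW+\varepsilon$, and fit $\theta AW+\eta_1+\eta_2W$. The estimation error is $c(\bar W-1/3)+(\hat\theta-c)\bar W$, and $\hat\theta-c$ does not depend on $c$. The limiting variance is therefore unbounded in $c$. The variance printed in Theorem~2 of \citet{liu} does not involve $c$.
\end{example}

The missing term comes from averaging over the sampled covariates. It is present in the worked example in Section~S1.3 of that paper, and we prove the general form of the formula given there.

\section{Basic setup}\label{sec:setup}

The $n$ participants are independent and identically distributed. Each has covariates $X$, which include an intercept, and a binary treatment $A\indep X$ with $\pr(A=1)=\pi\in(0,1)$. The outcomes are $Y_1,\dots,Y_t$, with response indicators $1=R_0\ge R_1\ge\dots\ge R_t$. The histories $H_s=(X^\T,Y_1,\dots,Y_s)^\T$ are integrable. The ATE is $\tau_0=\E(Y_t\mid A=1)-\E(Y_t\mid A=0)$, and $\Pn$ denotes a sample average.

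\subsection{Jump-to-reference imputation model}

\begin{assumption}[Ignorable dropout under control]\label{as:mar}
For $s'\ge s$, $R_s\indep Y_{s'}\mid(H_{s-1},A=0)$.
\end{assumption}

\begin{assumption}[Mean after dropout]\label{as:j2r}
For each $s$ and $a$,
\[
\E(Y_t\mid H_{s-1},R_{s-1}=1,R_s=0,A=a)=\E(Y_t\mid H_{s-1},A=0).
\]
\end{assumption}

Both assumptions are in force throughout. The control group follows the regressions $Y_s=H_{s-1}^\T\alpha_{s,0}+e_s$, and $\alpha_0$ collects their coefficients. Our $\alpha_s$ is the $\alpha_{s-1}$ of \citet{liu}.

\subsection{The robust estimator}

Let $\rho$ be even, convex, Lipschitz and nonconstant, with right derivative $\psi$. The Huber, absolute and $\varepsilon$-insensitive losses all qualify. Let $w_s$ be a bounded nonnegative weight with bounded support, such as the trisquared weight of \citet{liu}. As in their theory, $\rho$ and $w_s$ are fixed functions.

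First, $\hat\alpha_s$ minimizes
\begin{equation}\label{eq:first}
\Pn\big\{(1-A)R_s\,w_s(H_{s-1})\,\rho(Y_s-H_{s-1}^\T\alpha_s)\big\}.
\end{equation}
Next, missing outcomes are filled in by $Y_s^*(\alpha)=R_sY_s+(1-R_s)H^*_{s-1}(\alpha)^\T\alpha_s$, where $H_s^*(\alpha)$ is the completed history. Finally, $\hat\gamma=(\hat\theta,\hat\eta)$ minimizes
\begin{equation}\label{eq:second}
\Pn\,\rho\big\{Y_t^*(\hat\alpha)-\mu(\gamma)\big\},\qquad \mu(\gamma)=Ag(X;\theta)+h(X;\eta),
\end{equation}
over $\gamma=(\theta,\eta)\in\Gamma\subseteq\mathbb R^d$, and $\hat\tau=\Pn\,g(X;\hat\theta)$. Any measurable choice of minimizers is allowed.

\section{Proposed argument}\label{sec:arg}

The first observation concerns the analysis step. For real $u$ and $\Delta$, convexity gives
\begin{equation}\label{eq:jensen}
\E\rho\{u-(A-\pi)\Delta\}=\pi\rho\{u-(1-\pi)\Delta\}+(1-\pi)\rho(u+\pi\Delta)\ \ge\ \rho(u).
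\end{equation}
Equality forces $\rho$ to be affine between the two arguments. Since $\rho$ is not affine, some point $k$ has no neighborhood on which $\rho$ is affine. The inequality is strict whenever $k$ lies strictly between the two arguments. Thus \emph{for $\Delta\ne0$, it is strict for all $u$ in an open interval of length $|\Delta|$.}

The second observation concerns the imputation step. Given a history $z_s=(x^\T,y_1,\dots,y_s)^\T$, continue it by the rule $y_j=z_{j-1}^\T\alpha_{j,0}$ for $j>s$, and let $F_s(z_s)$ be its value at visit $t$. The function $F_s$ is linear; let $\kappa_s$ be its coefficient on $y_s$. By construction, $F_{j-1}(z_{j-1})=F_j(z_{j-1},z_{j-1}^\T\alpha_{j,0})$. Along an arbitrary path we therefore have $F_j(z_j)-F_{j-1}(z_{j-1})=\kappa_j(y_j-z_{j-1}^\T\alpha_{j,0})$, and summation gives
\begin{equation}\label{eq:tele}
y_t-F_{s-1}(z_{s-1})=\sum_{j=s}^t\kappa_j\,(y_j-z_{j-1}^\T\alpha_{j,0}).
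\end{equation}
A participant whose first missed visit is $s$ has $Y_t^*(\alpha_0)=F_{s-1}(H_{s-1})$. Applying \eqref{eq:tele} to the path imputed with $\alpha$ yields the exact identity
\begin{equation}\label{eq:exact}
Y_t^*(\alpha)-Y_t^*(\alpha_0)=\sum_{j=1}^t\kappa_j(1-R_j)\,H_{j-1}^*(\alpha)^\T(\alpha_j-\alpha_{j,0}).
\end{equation}
It also holds for completers, for whom both sides vanish.

\section{Theoretical properties and analysis model robustness}\label{sec:theory}

Let $\gamma_0=(\theta_0,\eta_0)$ be the population value of $\gamma$, defined in condition B3 below, and write $\dot\mu=\partial\mu/\partial\gamma$. The scores of \eqref{eq:first} and \eqref{eq:second} are
\begin{align*}
\varphi_s(\alpha_s)&=(1-A)R_s\,w_s(H_{s-1})\,\psi(Y_s-H_{s-1}^\T\alpha_s)H_{s-1},\\
\varphi_a(\alpha,\gamma)&=\psi\{Y_t^*(\alpha)-\mu(\gamma)\}\,\dot\mu(\gamma).
\end{align*}
With all derivatives taken at $(\alpha_0,\gamma_0)$, put
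\[
J_s=-\frac{\partial\E\varphi_s}{\partial\alpha_s^\T},\qquad
D=-\frac{\partial\E\varphi_a}{\partial\gamma^\T},\qquad
Q_s=\frac{\partial\E\varphi_a}{\partial\alpha_s^\T},\qquad
b=\frac{\partial\E g(X;\theta)}{\partial\gamma}.
\]

\begin{theorem}\label{th:one}
Under conditions B1--B4 of Section~\ref{sec:p1}, $\hat\alpha\xrightarrow{\pr}\alpha_0$, $\hat\gamma\xrightarrow{\pr}\gamma_0$ and $\hat\tau\xrightarrow{\pr}\tau_0$.
\end{theorem}

\begin{theorem}\label{th:two}
If conditions B5--B7 of Section~\ref{sec:p2} also hold, then $\hat\tau-\tau_0=\Pn V+o_{\pr}(n^{-1/2})$, where
\begin{equation}\label{eq:V}
V=g(X;\theta_0)-\tau_0+b^\T D^{-1}\Big\{\varphi_a(\alpha_0,\gamma_0)+\sum_{s=1}^tQ_sJ_s^{-1}\varphi_s(\alpha_{s,0})\Big\},
\end{equation}
and $\sqrt n(\hat\tau-\tau_0)\xrightarrow{d}\mathcal N\{0,\mathbb V(V)\}$.
\end{theorem}

Neither theorem requires $h$ to be correct. Besides the compatibility discussed in Section~\ref{sec:ex}, the conditions spell out requirements that the original proof uses without listing. The main ones are uniqueness of the population solution of \eqref{eq:first} and, for nonlinear models, the hypotheses of the argmax theorem. Section~\ref{sec:compare} gives the full comparison and recovers the original recursive form of the imputation term in \eqref{eq:V}.

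\section{Conclusion}\label{sec:end}

Analysis model robustness follows from randomization and convexity, and the particular shape of the loss plays no part. The sequential imputation enters only through \eqref{eq:tele} and \eqref{eq:exact}. The proof also shows the limits of the result. As in the original, the imputed outcomes in the two groups must differ, given $X$, by a location shift that $g$ describes correctly. This restricts the dropout processes as well as the outcomes.

\newpage
\begin{center}\Large\textbf{Supplementary material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

Section~\ref{sec:proofs} proves the two theorems. Section~\ref{sec:compare} relates them to the printed statements and is not needed for the proofs.

\section{Asymptotic results for the ATE estimator}\label{sec:proofs}

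We use the following uniform law of large numbers \citep[Theorem~2]{jennrich}. If $f_\lambda$ is continuous in $\lambda$ on a compact Euclidean set and $\E\sup_\lambda|f_\lambda|<\infty$, then $\Pn f_\lambda\to\E f_\lambda$ uniformly, almost surely. The limit is continuous by dominated convergence. All functions are jointly measurable and the probability space is complete, so the suprema below are measurable.

\subsection{Proof of Theorem 1}\label{sec:p1}

Put $m(X;\gamma)=\pi g(X;\theta)+h(X;\eta)$, so that $\mu(\gamma)=(A-\pi)g(X;\theta)+m(X;\gamma)$. The conditions are as follows.

\begin{enumerate}
\item[B1.] Given $H_{s-1}$ and $A=0$, the error $e_s$ is symmetric about zero. The expectation of \eqref{eq:first} has at most one minimizer.

\item[B2.] For some $\theta_0$, the variable $K=Y_t^*(\alpha_0)-(A-\pi)g(X;\theta_0)$ satisfies $K\indep A\mid X$, and its law given $X$ gives positive mass to every open interval. For $\theta\ne\theta_0$, $\pr\{g(X;\theta)\ne g(X;\theta_0)\}>0$.

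\item[B3.] Among the global minimizers of $G(\gamma)=\E\rho\{K-m(X;\gamma)\}$, exactly one has $\theta=\theta_0$. It is denoted by $\gamma_0$.

\item[B4.] The functions $g$ and $h$ are continuous in their parameters and have integrable envelopes on compact subsets of $\Gamma$. Either they are linear in their parameters and $\Gamma=\mathbb R^d$, or $\hat\gamma$ is tight in $\Gamma$, as it is when $\Gamma$ is compact.
\end{enumerate}

\begin{lemma}\label{lem:cons}
Let random functions $L_n$ on $\Gamma$ converge in probability, uniformly on compact sets, to a continuous function $L$ with unique minimizer $\gamma_0$. Let $\hat\gamma$ minimize $L_n$. If $\hat\gamma$ is tight in $\Gamma$, or if $L_n$ is convex on $\Gamma=\mathbb R^d$, then $\hat\gamma\xrightarrow{\pr}\gamma_0$.
\end{lemma}

\begin{proof}
If $S$ is compact and omits $\gamma_0$, then $\inf_SL>L(\gamma_0)$. Hence $\inf_SL_n>L_n(\gamma_0)$ with probability tending to one. In the tight case, obtain $S$ by removing a small open ball about $\gamma_0$ from a compact set that contains $\hat\gamma$ with high probability. In the convex case, let $S$ be a small sphere about $\gamma_0$; convexity extends the strict inequality to its exterior.
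\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:one}]
\emph{Step 1: the imputation model.} By B1 and Assumption~\ref{as:mar}, $e_s$ is symmetric given $(H_{s-1},A=0,R_s=1)$. As $\rho$ is even, $\rho(e_s-x)$ has the same conditional mean as $\{\rho(e_s-x)+\rho(e_s+x)\}/2$, which is at least $\rho(e_s)$. Taking $x=H_{s-1}^\T(\alpha_s-\alpha_{s,0})$ shows that $\alpha_{s,0}$ minimizes the expectation of the convex criterion \eqref{eq:first}. The uniform law and Lemma~\ref{lem:cons} give $\hat\alpha\xrightarrow{\pr}\alpha_0$.

\emph{Step 2: the analysis model.} For $\alpha$ near $\alpha_0$, every $|H_j^*(\alpha)|$ is at most a constant times $|H_t|$. So \eqref{eq:exact} gives $\Pn|Y_t^*(\hat\alpha)-Y_t^*(\alpha_0)|=o_{\pr}(1)$. Since $\rho$ is Lipschitz, replacing $\hat\alpha$ by $\alpha_0$ changes \eqref{eq:second} by $o_{\pr}(1)$, uniformly in $\gamma$. By the uniform law, \eqref{eq:second} therefore converges in probability, uniformly on compact sets, to
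\[
L(\gamma)=\E\rho\{K-m(X;\gamma)-(A-\pi)\Delta\},\qquad \Delta=g(X;\theta)-g(X;\theta_0).
\]
Randomization and B2 give $A\indep(X,K)$. Apply \eqref{eq:jensen} conditionally on $(X,K)$, with $u=K-m(X;\gamma)$, to obtain
\[
L(\gamma)\ \ge\ G(\gamma)\ \ge\ G(\gamma_0)\ =\ L(\gamma_0).
\]
If $\theta\ne\theta_0$, the first inequality is strict. Indeed, by B2 there is positive probability that $\Delta\ne0$ and that $u$ falls in the interval where \eqref{eq:jensen} is strict. If $\theta=\theta_0$ but $\gamma\ne\gamma_0$, the second inequality is strict by B3. Lemma~\ref{lem:cons} gives $\hat\gamma\xrightarrow{\pr}\gamma_0$, and the uniform law gives $\hat\tau\xrightarrow{\pr}\E g(X;\theta_0)$.

\emph{Step 3: the target.} On the actual outcome path, \eqref{eq:tele} reads $Y_t-F_{s-1}(H_{s-1})=\sum_{j\ge s}\kappa_je_j$. By B1, this has mean zero given $(H_{s-1},A=0)$. By Assumption~\ref{as:j2r}, the value $F_{s-1}(H_{s-1})$ imputed for a dropout at visit $s$ is thus the conditional mean of that participant's $Y_t$, in either group. Hence $\E\{Y_t^*(\alpha_0)\mid A\}=\E(Y_t\mid A)$. Since $Y_t^*(\alpha_0)=K+(A-\pi)g(X;\theta_0)$ and $A\indep(X,K)$, we conclude that $\tau_0=\E g(X;\theta_0)$.
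\end{proof}

\subsection{Proof of Theorem 2}\label{sec:p2}

Let $f_\lambda$ be real functions of one participant's data, indexed by a Euclidean parameter $\lambda$ in a neighborhood of $\lambda_0$. Call the family \emph{regular} if one of the following holds.
\begin{enumerate}
\item[(a)] Almost surely, $f_\lambda$ is differentiable at $\lambda_0$ and $|f_\lambda-f_{\lambda_0}|\le M|\lambda-\lambda_0|$, where $M$ and $f_{\lambda_0}$ are integrable.
\item[(b)] The mean $\E f_\lambda$ is differentiable at $\lambda_0$, $\E\sup_\lambda f_\lambda^2<\infty$, and, for some constant $C$,
\[
\E\big(\sup\nolimits_Sf_\lambda-\inf\nolimits_Sf_\lambda\big)\le C\operatorname{diam}(S)\quad\text{for all balls $S$ in the neighborhood.}
\]
\end{enumerate}
Type (b) accommodates scores with jumps. At a kink of $\rho$, we let $\psi$ in a sample average take any value between the one-sided derivatives. Accordingly, the bounds, limits, suprema and infima in (a) and (b) range over all these values too. For either type, the choice is then almost surely immaterial at $\lambda_0$.

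With $\lambda=(\alpha,\gamma)$ and $\lambda_0=(\alpha_0,\gamma_0)$, the additional conditions are as follows.
\begin{enumerate}
\item[B5.] Each $\E\varphi_s$ is continuously differentiable near $\alpha_{s,0}$, and $J_s$ is nonsingular.
\item[B6.] The point $\gamma_0$ is interior to $\Gamma$, and $\mu$ is differentiable near it. Each coordinate of $\varphi_a$ is regular, $\E|\varphi_a(\lambda_0)|^2<\infty$, and $D$ is nonsingular.
\item[B7.] The family $g(X;\theta)$ is regular, and $\E g(X;\theta_0)^2<\infty$.
\end{enumerate}

\begin{lemma}\label{lem:lin}
Let $f_\lambda$ be regular. Then $\E f_\lambda$ has a gradient $v$ at $\lambda_0$, which for type (a) is the mean of the pointwise gradient. If $\hat\lambda\xrightarrow{\pr}\lambda_0$ and $a_n=|\hat\lambda-\lambda_0|+n^{-1/2}$, then
\[
\Pn f_{\hat\lambda}=\Pn f_{\lambda_0}+v^\T(\hat\lambda-\lambda_0)+o_{\pr}(a_n).
\]
\end{lemma}

\begin{proof}
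By translation and subtraction, take $\lambda_0=0$ and $f_0=0$.

(a) Let $\dot f$ be the pointwise gradient, and put $T_r=\sup_{0<|\lambda|\le r}|f_\lambda-\dot f^\T\lambda|/|\lambda|$. Then $T_r\le2M$ and $T_r\to0$ almost surely as $r\to0$. Hence $\E T_r\to0$ and $v=\E\dot f$. When $|\hat\lambda|\le r$,
\[
|\Pn f_{\hat\lambda}-v^\T\hat\lambda|\le\big(\Pn T_r+|\Pn\dot f-v|\big)|\hat\lambda|=\{\E T_r+o_{\pr}(1)\}|\hat\lambda|.
\]
As $r$ is arbitrary, the claim follows.

(b) The variable $\sup_{|\lambda|\le2r}|f_\lambda|$ has mean $O(r)$ and a square-integrable bound, so its $L^2$ norm $\omega(r)$ tends to zero with $r$. Fix $\delta\in(0,1)$, and cover the unit ball by balls $S_1,\dots,S_N$ of diameter $\delta$ with centers in it. Let $r\le\bar r$, where $\bar r$ is small and fixed. On $rS_k$, the function $f_\lambda$ lies between its infimum and supremum, whose means differ by at most $C\delta r$. Let $Z(r)$ be the sum of $|\Pn u-\E u|$ over these $2N$ infima and suprema $u$. Then
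\[
\sup_{|\lambda|\le r}|\Pn f_\lambda-\E f_\lambda|\le C\delta r+Z(r),\qquad \E Z(r)\le2Nn^{-1/2}\omega(r),
\]
the second bound coming from the variance of a sample mean. Put $r_j=2^jn^{-1/2}$ and $Z_n=\sum_jZ(r_j)/r_j$, summing over $j\ge0$ with $r_j\le\bar r$. By dominated convergence,
\[
\E Z_n\le2N\sum\nolimits_j2^{-j}\omega(r_j)\to0.
\]
The smallest $r_j\ge|\hat\lambda|$ is at most $2a_n$, and so is at most $\bar r$ with probability tending to one. On that event, $|\Pn f_\lambda-\E f_\lambda|\le2(C\delta+Z_n)a_n$ at $\lambda=\hat\lambda$. Since $\delta$ is arbitrary and $\E f_\lambda=v^\T\lambda+o(|\lambda|)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
\emph{Step 1: each $\varphi_s$ is regular.} The score is bounded, and $|H_{s-1}|\le c$ on the support of $w_s$ for some $c$. On a ball of radius $r$, the residual stays within $cr$ of its value $x$ at the center. By monotonicity, all allowed values of $\psi$ lie between $\psi(x-2cr)$ and $\psi(x+2cr)$. These two bounds are attained by moving the intercept of the center by $\pm2cr$. The oscillation of any coordinate of $\varphi_s$ is thus at most $c$ times the difference between the intercept coordinates of $\varphi_s$ at those two points. That difference has mean $O(r)$, uniformly near $\alpha_{s,0}$, by B5. Hence (b) holds.

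\emph{Step 2: the estimating equations.} By Theorem~\ref{th:one}, $\hat\lambda\xrightarrow{\pr}\lambda_0$, so the minimizers are interior with probability tending to one. At an interior minimum, each left partial derivative is nonpositive and each right partial derivative is nonnegative. Both equal minus the corresponding coordinate of the average score, with $\psi$ taken to be a one-sided derivative at each residual. A convex combination of the two choices makes that coordinate zero. Applying Lemma~\ref{lem:lin} to each coordinate separately gives
\begin{align*}
0&=\Pn\varphi_s(\alpha_{s,0})-J_s(\hat\alpha_s-\alpha_{s,0})+o_{\pr}(a_n),\qquad s=1,\dots,t,\\
0&=\Pn\varphi_a(\lambda_0)+\sum_{s=1}^tQ_s(\hat\alpha_s-\alpha_{s,0})-D(\hat\gamma-\gamma_0)+o_{\pr}(a_n).
\end{align*}

\emph{Step 3: solving the equations.} Letting $n\to\infty$ in these equations shows that the scores have mean zero at $\lambda_0$. Their averages are therefore $O_{\pr}(n^{-1/2})$. The system is block triangular with invertible diagonal blocks, so $a_n=O_{\pr}(n^{-1/2})+o_{\pr}(a_n)$, that is, $a_n=O_{\pr}(n^{-1/2})$. Substituting the first line into the second gives
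\[
\hat\gamma-\gamma_0=D^{-1}\Pn\Big\{\varphi_a(\lambda_0)+\sum_{s=1}^tQ_sJ_s^{-1}\varphi_s(\alpha_{s,0})\Big\}+o_{\pr}(n^{-1/2}).
\]
Lemma~\ref{lem:lin} applied to $g$ gives $\hat\tau=\Pn g(X;\theta_0)+b^\T(\hat\gamma-\gamma_0)+o_{\pr}(n^{-1/2})$, which proves the expansion. The variable $V$ has mean zero and finite variance, so the central limit theorem finishes the proof.
\end{proof}

\subsection{An example: linear working models}

For a linear model, $\dot\mu$ is the vector of regressors. The residual $e_\lambda=Y_t^*(\alpha)-\mu(\gamma)$ is Lipschitz near $\lambda_0$, with constant proportional to $\Lambda=|\dot\mu|+|H_{t-1}|$.

For the Huber loss with threshold $l$, the function $\psi$ is Lipschitz. So $\varphi_a$ has type (a) if $\E(|\dot\mu|\Lambda)<\infty$ and $\pr(|e_{\lambda_0}|=l)=0$. For the absolute and $\varepsilon$-insensitive losses, $\psi$ changes only at the kinks $k$. The oscillation bound in (b) then follows from the bounded-density condition $\E\{|\dot\mu|\,\mathbb I(|e_\lambda-k|\le r\Lambda)\}=O(r)$, uniformly for $\lambda$ near $\lambda_0$.

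\section{Additional notes on the original statements}\label{sec:compare}

\subsection{The regularity conditions}

In this subsection, the labels C1--C16 and the lemma and equation numbers are those of \citet{liu}.

\begin{itemize}
\item B1 is C1, read conditionally on the history as in their Lemmas~S1 and~S2. Uniqueness of the population solution is asserted in the proof of their Lemma~S1. It has to be assumed, because a symmetric error law with a wide gap around zero makes the criterion flat near $\alpha_{s,0}$.

\item B2 follows from their model (S3) with C3, C6 and the positive density in C7, since $K=\tilde h(X)+\varepsilon$ in their notation. We do not use the symmetry of $\varepsilon$, and consistency does not use the second moments in C4 and C5.

\item B3 follows from C8 when $\theta$ and the parameter of $m$ vary separately, as their proof takes them to do. This is so for analysis of covariance with or without interactions. Example~\ref{ex:one} shows that C8 alone is insufficient.

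\item For linear models, B4 asks only for integrability. For nonlinear models, it supplies the locally uniform convergence, continuity and tightness on which their appeal to the argmax theorem rests \citep[Theorem~3.2.2]{vw}.

\item B5 follows from C9 and C10. The matrix in C10, and the one inverted in their $q$, must be read as derivatives of the unconditional mean score. The conditional derivative has rank at most one.

\item B6 and B7 correspond to C13--C16. Their Taylor expansions presuppose an interior $\gamma_0$ and integrable first derivatives. With these, C13 and C15 give type (a), since their $\beta_t$ is polynomial in $\alpha$. Allowing type (b) only enlarges the scope. The second moment of $\varphi_a$ is used in their proof, and that of $g$ belongs to the term restored in \eqref{eq:V}.
\end{itemize}

\subsection{The variance formula}

Evaluate all quantities at $\lambda_0$, and write $e=e_{\lambda_0}$. Suppose that $\varphi_a$ has type (a) and that $\psi$ is almost surely differentiable at $e$. Then \eqref{eq:exact} and Lemma~\ref{lem:lin} give
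\[
Q_s=\kappa_s\,\E\{(1-R_s)\,\psi'(e)\,\dot\mu\,H_{s-1}^{*\T}\}.
\]
Fix one participant's values $q_s=J_s^{-1}\varphi_s$. The recursion of \citet{liu} is $U_{t,t-1}=q_t$ and $U_{t,s-1}=(\mathbf I,\alpha_{s,0})U_{t,s}+\kappa_sq_s$. When $R_s=0$, we have $H_{s-1}^{*\T}(\mathbf I,\alpha_{s,0})=H_s^{*\T}$, and hence $H_{s-1}^{*\T}U_{t,s-1}=\sum_{j\ge s}\kappa_jH_{j-1}^{*\T}q_j$. Since $\sum_{s\le j}R_{s-1}(1-R_s)=1-R_j$, it follows that
\[
\sum_{s=1}^t\E\{R_{s-1}(1-R_s)\,\psi'(e)\,\dot\mu\,H_{s-1}^\T\}\,U_{t,s-1}=\sum_{j=1}^tQ_jq_j .
\]
Their imputation term is therefore the same as ours.

Formula \eqref{eq:V} differs from their printed Theorem~2 by including $g(X;\theta_0)-\tau_0$, as Example~\ref{ex:two} requires, and by averaging the gradient of $g$. For the interaction model $g(X;\theta)=X^\T\theta$, it is the formula of their Section~S1.3, with $q$ read as above and with $D_\varphi$ given the sign that it has in their proof.

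\end{document}
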